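\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\renewcommand\thesection{\Roman{section}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{A Short Proof of the Schatten-$q$ and Ky-Fan-$k$ Norm Rates in Low Rank Matrix Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Xia's theorem \cite{xia} on the spectral norm error of the matrix Dantzig selector and the matrix LASSO under sub-Gaussian measurements. For a target of rank $r$, a product of $r$ reflections shows that the nuclear norm of the error is at most $4r$ times its spectral norm. This fact and one elementary deviation inequality bound the spectral norm directly, and all Schatten-$q$ and Ky-Fan-$k$ bounds follow. The argument needs no restricted isometry or restricted eigenvalue estimate, no preliminary Frobenius rate and no chaining. It also removes the logarithms: for $m\times m$ matrices, $n\geq Cmr^2$ measurements give spectral error of order $\sigma\sqrt{m/n}$ with probability at least $1-2e^{-4m}$. The matching minimax lower bounds are proved with random sign matrices, without the entropy of Grassmann manifolds.
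\end{abstract}

\section{Introduction and statement of the main results}
\label{intro}

Low rank matrix estimation is commonly studied in the trace regression model
\begin{equation}
Y_j=\ip{A_0}{X_j}+\xi_j,\qquad j=1,\ldots,n.
\end{equation}
Here $\ip{A}{B}=\mathrm{Tr}(A^TB)$, the pairs $(X_j,\xi_j)$ are independent copies of a pair $(X,\xi)\in\R^{m\times m}\times\R$, and the pairs $(X_j,Y_j)$ are observed. The unknown $A_0$ lies in the set $\mathcal{A}_r$ of $m\times m$ matrices of rank at most $r$, where $1\leq r\leq m$.

We write $\|A\|_q$ for the $\ell_q$ norm of the singular values of $A$, so that $\|\cdot\|_1$ is the nuclear norm and its dual $\|\cdot\|_\infty$ is the spectral norm. The Ky-Fan norm $\|A\|_{F_k}$ is the sum of the $k$ largest singular values. For a random variable $Z$, let $\|Z\|_{\psi_2}=\inf\{K>0:\E e^{Z^2/K^2}\leq2\}$, and note that $\E Z^2\leq\|Z\|_{\psi_2}^2$. Put
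\[
SA:=\frac1n\sum_{j=1}^n\ip{A}{X_j}X_j,\qquad \Sigma A:=\E\ip{A}{X}X,\qquad W:=\sum_{j=1}^n\xi_jX_j .
\]

{\it Sub-Gaussian design.} For the upper bounds we assume that there are $b,\sigma,\kappa>0$ with
\begin{gather}
\|u^TXv\|_{\psi_2}\leq b\ \text{ for all unit vectors }u,v,\qquad \|\xi\|_{\psi_2}\leq\sigma,\qquad \E\,\xi X=0,\label{subg}\\
\|A\|_\infty\leq\kappa\|\Sigma A\|_\infty\quad\text{for all }A\in\R^{m\times m}.\label{nondeg}
\end{gather}
The sub-Gaussian designs of \cite{xia}, with independent centered sub-Gaussian noise, satisfy (\ref{subg}). If the design is isotropic, meaning that $\Sigma$ is the identity, then $\kappa=1$. For Gaussian and Rademacher matrices $b$ is also an absolute constant. More generally, (\ref{nondeg}) holds whenever $\Sigma$ is invertible, with $\kappa$ depending on the law of $X$.

For $\lambda>0$, the matrix LASSO and the matrix Dantzig selector are
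\begin{align}
\hat A^L_\lambda&\in\arg\min_A\Big\{\sum_{j=1}^n\big(\ip{A}{X_j}-Y_j\big)^2+\lambda\|A\|_1\Big\},\label{lasso}\\
\hat A^d_\lambda&\in\arg\min_A\Big\{\|A\|_1:\ \Big\|\sum_{j=1}^n\big(\ip{A}{X_j}-Y_j\big)X_j\Big\|_\infty\leq\lambda\Big\}.\label{dantzig}
\end{align}
Throughout, $\hat A_\lambda$ denotes any solution of either problem.

Frobenius norm rates go back to Cand\`es and Plan \cite{cp} and Negahban and Wainwright \cite{nw}; see Zhang \cite{zhang} for the sharp isometry thresholds. Xia \cite{xia} obtained the spectral norm rate by adapting Lounici's argument for sparse vectors \cite{lounici}. Later, Carpentier and Kim \cite{ck} proved rates in all Schatten norms for an iterative thresholding estimator, and Xia \cite{xiapauli} did so for density matrices under Pauli measurements. For (\ref{lasso}) and (\ref{dantzig}) under sub-Gaussian design, the only proof of the spectral norm rate that we know is the one in \cite{xia}. The next three theorems contain Theorems I.1--I.3 of that paper.

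\begin{thm}\label{main1}
Assume (\ref{subg}) and (\ref{nondeg}). If $n\geq(128\kappa b^2)^2mr^2$ and $\lambda\geq64\,b\sigma\sqrt{mn}$, then with probability at least $1-2e^{-4m}$,
\[
\|\hat A_\lambda-A_0\|_\infty\leq\frac{5\kappa\lambda}{2n}.
\]
For the smallest admissible $\lambda$, the right side equals $160\,\kappa b\sigma\sqrt{m/n}$.
\end{thm}

\begin{thm}\label{main2}
Under the same hypotheses and on the same event, for all $1\leq q\leq\infty$ and $1\leq k\leq m$,
\[
\|\hat A_\lambda-A_0\|_q\leq(4r)^{1/q}\,\frac{5\kappa\lambda}{2n},\qquad
\|\hat A_\lambda-A_0\|_{F_k}\leq(k\wedge4r)\,\frac{5\kappa\lambda}{2n}.
\]
\end{thm}

Taking $\lambda=C_2\sigma\sqrt{mn\log m}$ gives the upper bounds of \cite{xia}, which are stated there for $n\geq Cm[r^2\vee r\log m\log n]$ and with probability $1-4/m$. Two hypotheses are implicit in those statements. First, $\lambda$ must be of the order just given, as it is in \cite[Theorem IV.1]{xia}, since both estimators vanish for large $\lambda$. Second, the proof in \cite{xia} uses isotropy to derive restricted isometry. Some such hypothesis is necessary, as $X=0$ shows, and (\ref{nondeg}) is a weaker one.

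The rates cannot be improved.

\begin{thm}\label{main3}
Let $\xi\sim N(0,\sigma_\xi^2)$ be independent of $X$, and let every entry of $X$ have second moment at most $\nu^2$, where $\sigma_\xi,\nu>0$. Put $\rho=\frac{\sigma_\xi}{160\nu}\sqrt{m/n}$, and let $\Prob_A$ be the law of the data when $A_0=A$. For every estimator $\hat A$ there is $A\in\mathcal{A}_r$ such that, with $\Prob_A$-probability at least $1/8$,
\[
\|\hat A-A\|_q\geq r^{1/q}\rho\quad\text{and}\quad\|\hat A-A\|_{F_k}\geq(k\wedge r)\rho
\qquad\text{for all }1\leq q\leq\infty,\ 1\leq k\leq m.
\]
\end{thm}

{\it The argument.} Let $\Delta=\hat A_\lambda-A_0$. For an isotropic design, Theorem~\ref{main1} comes from the single line
\begin{equation}\label{oneline}
\|\Delta\|_\infty\leq\|S\Delta\|_\infty+\|\Delta-S\Delta\|_\infty
\leq\frac{5\lambda}{4n}+\frac{\|\Delta\|_1}{8r}
\leq\frac{5\lambda}{4n}+\frac12\|\Delta\|_\infty .
\end{equation}
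Each of the three parts of the original proof becomes simpler.
\begin{itemize}
\item The deterministic part of \cite{xia} passes from restricted isometry to near orthogonality, then to a restricted eigenvalue bound, then to Frobenius and nuclear norm bounds, and finally to the spectral norm. This chain is replaced by (\ref{oneline}). The singular value perturbation theorem behind the cone condition is replaced by $r$ reflections.
\item The probabilistic part of \cite{xia} invokes Adamczak's concentration inequality, Mendelson's bound for quadratic processes, Talagrand's majorizing measure theorem, and a separate entropy integral for the noise. Here one union bound over a net of the sphere handles both the design and the noise.
\item The lower bound in \cite{xia} uses Pajor's entropy estimate for Grassmann manifolds and a Fano-type theorem, with a packing for each $q$. Here one random sign matrix serves all the norms, and only two-point tests are needed.
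\end{itemize}

{\it Sources of the ideas.} For sparse vectors, bounding the sup-norm directly on the cone is the idea behind the cone invertibility factors of Ye and Zhang \cite{yz} and the sensitivities of Gautier and Tsybakov \cite{gtiv}. The relaxation $|\Delta|_1\leq Cs|\Delta|_\infty$ appears in \cite[Proposition 4.2]{gt}, and (\ref{oneline}) is a matrix form of that reasoning. Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski \cite[Section 4.3]{jkn} use a condition close to our Assumption~\ref{assump} to bound nuclear norm errors. The optimality relations (\ref{two}) are standard \cite{brt,cp}, as is the combination of a net with Bernstein's method \cite{cp,vershynin}. The lower bound uses Assouad's method \cite{assouad}; Ma and Wu \cite{mawu} obtained lower bounds for general unitarily invariant norms from volume ratios. None of these results is assumed below.

Section~\ref{prelim} contains two elementary lemmas. Section~\ref{general} proves the upper bounds for a fixed design, and Section~\ref{random} checks its hypotheses for a sub-Gaussian one, using a deviation inequality proved in the appendix. Section~\ref{lower} proves Theorem~\ref{main3}.

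\section{Preliminaries}
\label{prelim}

{\it A reverse triangle inequality.} The following inequality is known. It is a consequence of Mirsky's perturbation theorem \cite{mirsky}, which is used for this purpose in \cite{omfh,xia}. We prove it directly, using the reflections of Householder's triangularization \cite{householder}.

\begin{lem}\label{reflect}
If $A\in\mathcal{A}_r$ and $\Delta\in\R^{m\times m}$, then
$\|A+\Delta\|_1\geq\|A\|_1+\|\Delta\|_1-2r\|\Delta\|_\infty$.
\end{lem}

\begin{proof}
By the singular value decomposition, $A=\sum_{j=1}^rs_ju_jv_j^T$ with $s_j\geq0$ and orthonormal families $(u_j)$, $(v_j)$, and there is an orthogonal matrix $Q_0$ with $\ip{Q_0}{\Delta}=\|\Delta\|_1$. For $j=1,\ldots,r$, put
\[
Q_j=(I-2w_jw_j^T)Q_{j-1},
\]
where $w_j$ is the unit vector along $Q_{j-1}v_j-u_j$, or $w_j=0$ if this difference vanishes. The reflection sends $Q_{j-1}v_j$ to $u_j$. If $Q_{j-1}v_i=u_i$ for $i<j$, then $w_j$ is orthogonal to these $u_i$, so the reflection fixes them. By induction $Q_rv_j=u_j$ for all $j$, and hence $\ip{Q_r}{A}=\|A\|_1$. Since $Q_r$ is orthogonal and $\|Q_j-Q_{j-1}\|_1\leq2$,
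\[
\|A+\Delta\|_1\geq\ip{Q_r}{A+\Delta}=\|A\|_1+\|\Delta\|_1+\ip{Q_r-Q_0}{\Delta}
\geq\|A\|_1+\|\Delta\|_1-2r\|\Delta\|_\infty.\qedhere
\]
\end{proof}

{\it A net of the sphere.} We recall the usual discretization.

\begin{lem}\label{net}
There is a set $\mathcal{N}$ of at most $e^{3m}$ unit vectors in $\R^m$ with the following property. For every $d$-linear form $T$ on $\R^m$ with $1\leq d\leq4$, the maximum $M$ of $|T|$ over $d$-tuples of unit vectors satisfies $M\leq2\max_{\mathcal{N}^d}T$.
\end{lem}

\begin{proof}
Take a maximal set of unit vectors with mutual distances greater than $1/8$. The balls of radius $1/16$ around them are disjoint and lie in a ball of radius $17/16$, so $|\mathcal{N}|\leq17^m\leq e^{3m}$. Start from a tuple at which $T=M$, and replace its vectors one at a time by nearest points of $\mathcal{N}$. Each replacement changes $T$ by at most $M/8$.
\end{proof}

\section{Spectral norm rate for a fixed design}
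\label{general}

Nothing in this section is random, and $\Sigma$ may be any linear map satisfying (\ref{nondeg}). We ask only that $S$ be close to $\Sigma$ as a map from the nuclear norm to the spectral norm.

\begin{assump}\label{assump}
$\|SA-\Sigma A\|_\infty\leq\dfrac{\|A\|_1}{8\kappa r}$ for all $A\in\R^{m\times m}$.
\end{assump}

The definitions of the estimators enter only through the next lemma.

\begin{lem}\label{cone}
If $\lambda\geq4\|W\|_\infty$, then $\Delta=\hat A_\lambda-A_0$ satisfies
\[
\|S\Delta\|_\infty\leq\frac{5\lambda}{4n}\qquad\text{and}\qquad\|\Delta\|_1\leq4r\|\Delta\|_\infty .
\]
\end{lem}

\begin{proof}
We first check that both estimators satisfy
\begin{equation}\label{two}
\|nS\Delta-W\|_\infty\leq\lambda,\qquad\|\hat A_\lambda\|_1-\|A_0\|_1\leq\tfrac12\|\Delta\|_1 .
\end{equation}
For the Dantzig selector, the first relation is the constraint, and $\|\hat A_\lambda\|_1\leq\|A_0\|_1$ because $A_0$ is feasible. For the LASSO, the gradient $2(nS\Delta-W)$ of the squared loss at $\hat A_\lambda$ has spectral norm at most $\lambda$, because the penalty is $\lambda$-Lipschitz in the nuclear norm. Comparing the objective at $\hat A_\lambda$ and at $A_0$ gives
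\[
\lambda\big(\|\hat A_\lambda\|_1-\|A_0\|_1\big)\leq2\ip{W}{\Delta}-\sum_{j=1}^n\ip{\Delta}{X_j}^2\leq\frac\lambda2\|\Delta\|_1 .
\]
This proves (\ref{two}). Its first relation gives $n\|S\Delta\|_\infty\leq\lambda+\lambda/4$. Its second relation and Lemma~\ref{reflect} give $\|\Delta\|_1-2r\|\Delta\|_\infty\leq\frac12\|\Delta\|_1$.
\end{proof}

\begin{thm}\label{det}
If (\ref{nondeg}) and Assumption~\ref{assump} hold and $\lambda\geq4\|W\|_\infty$, then $\|\hat A_\lambda-A_0\|_\infty\leq5\kappa\lambda/(2n)$.
\end{thm}

\begin{proof}
Apply (\ref{nondeg}), Assumption~\ref{assump} and Lemma~\ref{cone} in turn:
\[
\|\Delta\|_\infty\leq\kappa\|\Sigma\Delta\|_\infty\leq\kappa\|S\Delta\|_\infty+\frac{\|\Delta\|_1}{8r}
\leq\frac{5\kappa\lambda}{4n}+\frac12\|\Delta\|_\infty.\qedhere
\]
\end{proof}

\begin{cor}\label{allnorms}
The hypotheses of Theorem~\ref{det} imply the bounds of Theorem~\ref{main2}.
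\end{cor}

\begin{proof}
For $q<\infty$, Lemma~\ref{cone} gives $\|\Delta\|_q^q\leq\|\Delta\|_1\|\Delta\|_\infty^{q-1}\leq4r\|\Delta\|_\infty^q$. It also gives $\|\Delta\|_{F_k}\leq\min\{k\|\Delta\|_\infty,\|\Delta\|_1\}\leq(k\wedge4r)\|\Delta\|_\infty$.
\end{proof}

\begin{rem}
Although we do not need it, the same lines recover the deterministic Theorem III.1 of \cite{xia}. That theorem assumes $\lambda\geq2\|W\|_\infty$ and
\[
|\ip{SA-A}{A}|\leq\delta\|A\|_2^2\ \text{ whenever }\mathrm{rank}(A)\leq2,\qquad\delta=\frac{1}{\alpha(1+2c_0)r},
\]
where $\alpha>1$, $c_0=1$ for the Dantzig selector and $c_0=3$ for the LASSO. The computations there correspond to a factor $\frac12$ in front of the squared loss in (\ref{lasso}), which we adopt in this remark.

The span of two rank one matrices consists of matrices of rank at most two, so the symmetric form $\ip{SA-A}{B}$ has norm at most $\delta$ on it. The singular value decomposition then gives $\|SA-A\|_\infty\leq\delta\|A\|_1$ for every $A$. The proof of Lemma~\ref{cone} gives $\|S\Delta\|_\infty\leq3\lambda/(2n)$ and $\|\Delta\|_1\leq(1+c_0)r\|\Delta\|_\infty$, since the Dantzig selector does not need the term $\frac12\|\Delta\|_1$ in (\ref{two}). Therefore $\|\Delta\|_\infty\leq\frac{3\alpha}{2(\alpha-1)}\frac{\lambda}{n}$. This constant, and the resulting nuclear and Ky-Fan constants, are no larger than those of \cite{xia}.
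\end{rem}

\section{Spectral norm rate for a sub-Gaussian design}
\label{random}

One inequality, proved in Appendix~\ref{app}, supplies both Assumption~\ref{assump} and the bound on $W$.

\begin{lem}\label{dev}
Let $(G_j,X_j)$, $j=1,\ldots,n$, be independent copies of a pair $(G,X)$ of random $m\times m$ matrices, which may depend on each other. Suppose that $\|u^TGv\|_{\psi_2}\leq g$ and $\|u^TXv\|_{\psi_2}\leq b$ for all unit vectors $u,v$, where $g,b>0$. If $n\geq16m$, then with probability at least $1-e^{-4m}$,
\[
\Big\|\frac1n\sum_{j=1}^n\ip{A}{G_j}X_j-\E\ip{A}{G}X\Big\|_\infty\leq16\,gb\sqrt{\frac mn}\,\|A\|_1
\qquad\text{for all }A\in\R^{m\times m}.
\]
\end{lem}

\begin{proof}[Proof of Theorems~\ref{main1} and~\ref{main2}]
Let $U=e_1e_1^T$. By (\ref{nondeg}) and the Cauchy--Schwarz inequality, $1\leq\kappa\|\Sigma U\|_\infty\leq\kappa b^2$, so the hypothesis on $n$ implies $n\geq16m$. Lemma~\ref{dev} with $G=X$ gives Assumption~\ref{assump}, because
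\[
16b^2\sqrt{m/n}\leq\frac1{8\kappa r}.
\]
Since $\E\,\xi X=0$, Lemma~\ref{dev} with $G=\xi U$ and $A=U$ gives
\[
\|W\|_\infty\leq16\,b\sigma\sqrt{mn}\leq\lambda/4 .
\]
Both conclusions hold with probability at least $1-2e^{-4m}$. On that event, Theorem~\ref{det} and Corollary~\ref{allnorms} apply.
\end{proof}

\section{Minimax lower bound}
\label{lower}

We now prove Theorem~\ref{main3}. Every matrix $D$ satisfies $\|D\|_q\geq r^{1/q-1}\|D\|_{F_r}$ by H\"older's inequality, and $\|D\|_{F_k}\geq\frac{k\wedge r}{r}\|D\|_{F_r}$ because the singular values are ordered. It therefore suffices to find $A\in\mathcal{A}_r$ with
\begin{equation}\label{goal}
\Prob_A\big(\|\hat A-A\|_{F_r}\geq r\rho\big)\geq1/8 .
\end{equation}

Let $\mathcal{B}\subset\mathcal{A}_r$ consist of the matrices with entries $\pm1$ in the first $r$ columns and zeros elsewhere. Draw $B$ uniformly from $\mathcal{B}$, and then draw the data from $\Prob_{\tau B}$, where $\tau=\sigma_\xi/(2\nu\sqrt n)$. For unit vectors $u,v$, the inequality $\cosh t\leq e^{t^2/2}$ gives $\E e^{tu^TBv}\leq e^{t^2/2}$, and so $\Prob(u^TBv>5\sqrt m)\leq e^{-25m/2}$. By Lemma~\ref{net} with $d=2$, the matrix $B$ belongs to
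\[
\mathcal{B}_0=\{B'\in\mathcal{B}:\|B'\|_\infty\leq10\sqrt m\}
\]
with probability at least $1-e^{-6m}$. Let $\hat B$ minimize $\|\hat A-\tau B'\|_{F_r}$ over $B'\in\mathcal{B}_0$, with ties broken in a fixed order. Let $H$ be the number of entries in which $\hat B$ and $B$ differ.

We claim that $H$ is often large. The total variation distance between $N(\mu,\sigma_\xi^2I)$ and $N(\mu',\sigma_\xi^2I)$ is at most $|\mu-\mu'|_{\ell_2}/(2\sigma_\xi)$. Conditioning on the design, we see that flipping the sign $B_{il}$ moves the law of the data by at most
\[
\frac{\tau}{\sigma_\xi}\,\E\Big(\sum_{j=1}^n(X_j)_{il}^2\Big)^{1/2}\leq\frac{\tau\nu\sqrt n}{\sigma_\xi}=\frac12
\]
in total variation. The two error probabilities of any test between these laws therefore add up to at least $1/2$. Averaging over the other signs gives $\Prob(\hat B_{il}\neq B_{il})\geq1/4$ for $i\leq m$ and $l\leq r$. Thus $\E H\geq mr/4$. As $H\leq mr$, it follows that $\Prob(H\geq mr/8)\geq1/7$.

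With probability at least $1/7-e^{-6}>1/8$, we thus have both $H\geq mr/8$ and $B\in\mathcal{B}_0$. On this event, since $\hat B-B$ has rank at most $r$,
\[
\frac{mr}{2}\leq4H=\|\hat B-B\|_2^2\leq\|\hat B-B\|_\infty\|\hat B-B\|_{F_r}
\leq20\sqrt m\cdot\frac2\tau\|\hat A-\tau B\|_{F_r}.
\]
The last step uses the triangle inequality and the minimality of $\hat B$. Hence $\|\hat A-\tau B\|_{F_r}\geq\tau r\sqrt m/80=r\rho$. The probability of this event is an average over $B\in\mathcal{B}$, so (\ref{goal}) holds for at least one $A=\tau B$. \qed

\appendix
\section{Proof of Lemma~\ref{dev}}
\label{app}

Rescale so that $g=b=1$. By the singular value decomposition and the triangle inequality, it is enough to treat $A=uv^T$ with unit vectors $u,v$. So we must bound the $4$-linear form
\[
T(u,v,x,y)=\frac1n\sum_{j=1}^n(Z_j-\E Z_j),\qquad Z_j=(u^TG_jv)(x^TX_jy),
\]
by $16\sqrt{m/n}$ on all quadruples of unit vectors.

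Fix a quadruple, and put $t=4\sqrt{m/n}\leq1$. The inequality $e^{|ac|}\leq\frac12(e^{a^2}+e^{c^2})$ gives $\E e^{|Z_j|}\leq2$. Expanding the exponential, we get
\[
\E e^{tZ_j}\leq1+t\,\E Z_j+t^2\,\E\big(e^{|Z_j|}-1\big)\leq e^{t\,\E Z_j+t^2}.
\]
By independence and Markov's inequality,
\[
\Prob(T>2t)\leq e^{-2nt^2}\,\E e^{ntT}\leq e^{-nt^2}=e^{-16m}.
\]
The set $\mathcal{N}^4$ has at most $e^{12m}$ elements. Hence $T\leq2t$ on all of $\mathcal{N}^4$ with probability at least $1-e^{-4m}$. On this event, Lemma~\ref{net} gives $|T|\leq4t=16\sqrt{m/n}$ on all quadruples of unit vectors. \qed

\end{document}
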